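# The Price of Drift in Noisy Derivative-Free Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** How many additional evaluations does a drifting observation channel force on a derivative-free method? We answer this question for drift that is polynomial in time, of any degree $p$. For an $L$-smooth objective on $\mathbb R^n$ with initial gap $\Delta$ and Gaussian noise of variance $\sigma^2$, the minimax cost of finding an $\varepsilon$-stationary point is

$$\Theta\!\left(\frac{nL\Delta}{\varepsilon^2}+\frac{n^2\sigma^2L^2}{\varepsilon^4}\Big(\frac{L\Delta}{\varepsilon^2}\Big)^{2q+1}\right)$$

in every dimension above a polylogarithmic threshold. Here $q=0$ for additive drift, $q=2\lfloor p/2\rfloor$ for monotone channels, and $q=p$ for spatially coupled drift. Thus affine monotone drift costs only a constant factor. Quadratic monotone drift raises $\varepsilon^{-6}$ to $\varepsilon^{-14}$, although it changes no level set. The whole penalty appears when the drift rate crosses a threshold by a constant factor. We trace the penalty to adaptivity. For every black-box problem, coupled drift is equivalent, up to logarithmic factors, to stationary batched search in which batches of weights $W_1,W_2,\dots$ incur the charge $(\sum_r W_r^{1/(2p+1)})^{2p+1}$. Consequently, lower bounds on parallel depth become lower bounds under drift.

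## 1. Introduction

An instrument used throughout a long optimization run does not keep its calibration. Its baseline moves, its sensitivity changes, and both effects may depend on the configuration being tested. Yao and Xie [19] model this situation by a fixed latent objective $f:\mathbb R^n\to\mathbb R$ that is seen only through a time-dependent channel. Their method TOBYQA adds a time column to Powell's interpolation system, which cancels affine additive drift. They give an $O(\varepsilon^{-2})$ bound above a noise floor, under assumptions on the accuracy of the models and the behavior of the iteration. They suggest polynomial time columns as a next step. This leaves open what drift costs the best possible method.

We study that question for drift of a known degree $p\ge1$. The query $x$ made at time $t=1,2,\dots$ returns

$$F(x,t)=\Phi(x,t)+\sigma\xi_t,\qquad \Phi(x,t)=f(x)+\sum_{i=1}^p b_i(x)\,t^i, \tag{1.1}$$

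where the $\xi_t$ are independent standard Gaussians and the $b_i$ are unknown Borel functions. We distinguish four nested classes of channels and assign an *effective degree* $q$ to each.

| Class | Restriction | $q$ |
|---|---|---|
| additive | each $b_i$ is constant | $0$ |
| monotone | $\Phi=\varphi(f(x),t)$, with $\varphi(\cdot,t)$ strictly increasing for all $t\in\mathbb N$ | $2\lfloor p/2\rfloor$ |
| level | $\Phi=\varphi(f(x),t)$ | $p$ |
| coupled | none | $p$ |

Here $\varphi(u,t)=u+\sum_{i=1}^p\varphi_i(u)t^i$. The level and monotone classes are the polynomial case of the model of [19], whose benchmark also contains a coupled channel. A level channel has *drift time* $\tau$ if each $\varphi_i$ is $\tau^{-i}$-Lipschitz.

Much is known about stationary oracles. Finding a stationary point takes order $\varepsilon^{-2}$ gradient queries [6], also when queries are made in parallel [20]; see [5, 21] for low dimensions. Noise in function values brings a factor $n^2$ [16], and sequential hidden-direction constructions for nonconvex zeroth-order oracles appear in [18]. We use the stationary rate as a baseline and claim no priority for it. Randomized probing tolerates bounded additive disturbances [2], and comparison methods [12, 15] tolerate a monotone change of scale. Work on nonstationary optimization [3, 14] tracks a changing objective. Polynomial extrapolation from a fixed design is classical [11], and rounds of adaptivity have been studied as a separate resource [4, 8, 13]. We know of no earlier result that connects drift with adaptivity or determines the minimax complexity of (1.1).

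Without noise, polynomial drift is harmless: $p+1$ queries at $x$ determine $f(x)$. With noise, it is also harmless for a design fixed in advance, since the repeated queries can be spread over the whole run. The difficulty is that an optimizer discovers its query points one after another. A point discovered late has been observed only during a short interval, and the channel can be nearly blind to it during exactly that interval.

We make this quantitative in two ways. Theorem 3.2 characterizes, up to logarithmic factors, the complexity of *any* black-box problem under coupled drift by a stationary batched model. Theorem 4.5 determines the complexity of finding a stationary point for all four classes, up to constants depending only on $p$. Its lower bound holds for a single deterministic channel, which may be disclosed to the algorithm. Section 2 gives a method that attains the bound.

Throughout, norms are Euclidean. The letter $C$ and the symbols $O$, $\Theta$, $\asymp$ hide positive constants that depend only on $p$.

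## 2. The Sweep-and-Compare Algorithm

This section describes the time-augmented readings, the step, and the complete procedure. For smoothness $L$, initial gap $\Delta$ and accuracy $\varepsilon$, put

$$K=\frac{L\Delta}{\varepsilon^2},\qquad M=\frac{n^2\sigma^2L^2}{\varepsilon^4},\qquad N=(n+M)K .$$

### 2.1. Time-Augmented Readings

Let $T$ be the evaluation budget. A *sweep* of a list $y_1,\dots,y_\ell$, begun after time $t_0$, queries $y_i$ at the times $t_0+i+j\ell$ for $j=0,\dots,p$. Points may be repeated in the list. Let $P_i$ be the polynomial of degree at most $p$ that interpolates the $p+1$ replies for entry $i$. For level and coupled channels, the reading at $y_i$ is the extrapolated value

$$Y_i=P_i(0). \tag{2.1}$$

For additive and monotone channels, we instead bring all entries to common times within the sweep:

$$Y_i=2\,(T/\ell)^q\sum_{j=0}^{q}P_i\big(t_0+(j+1)\ell\big). \tag{2.2}$$

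### 2.2. The Comparison Step

At a center $x$, draw independent uniform unit vectors $u_1,\dots,u_\ell$, with $\ell$ even, and sweep the points $y_i=x+\delta u_i$. Set

$$\hat g=\frac2\ell\sum_{i=1}^{\ell/2}\operatorname{sign}(Y_{2i-1}-Y_{2i})\,u_{2i-1},\qquad \hat e=\hat g/\|\hat g\|, \tag{2.3}$$

with $\hat e=0$ if $\hat g=0$. Spherical sampling is as in [9], and normalized descent from comparisons is as in [15].

### 2.3. Algorithm Summary

**Algorithm 2.1.** Let $\kappa>0$ be the absolute constant of Lemma 4.1, and let $C$ be sufficiently large.

1. Set $\varepsilon_0=\varepsilon/18$, $k=\lceil L\Delta/\varepsilon_0^2\rceil$, $\delta=\kappa\varepsilon_0/L$, $\ell=2\lceil C(n+Mk^{2q})\rceil$, $T=(p+1)k\ell$ and $x_0=0$.
2. For $j=0,\dots,k-1$, compute $\hat e$ at $x_j$ by (2.3) and set $x_{j+1}=x_j-(\varepsilon_0/L)\hat e$.
3. Return one of $x_0,\dots,x_{k-1}$, chosen uniformly at random.

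## 3. Theoretical Properties of Polynomial Drift

We first show that a sweep removes the drift at the price of amplified noise. We then show that, under coupled drift, no method does substantially better than a sequence of sweeps.

### 3.1. Drift Decoupling

**Lemma 3.1.** *For a sweep that ends by time $T$, the readings have the form $Y_i=\Psi(f(y_i))+\eta_i$. The function $\Psi$ does not depend on the points in the list, and*
$$\Psi(u)-\Psi(u')\ge u-u'\qquad(u\ge u').$$
*The $\eta_i$ are independent centered Gaussians, independent of the list, with standard deviations at most $C\sigma(T/\ell)^q$. For (2.1), $\Psi$ is the identity and $C=2$. For a level channel with drift time $\tau\ge4T$, the conclusion also holds for (2.2) with $q=0$.*

*Proof.* Take $r+1$ nodes in $[1,T]$ with spacing $\ell$. The $j$th Lagrange weight for evaluation at $0$ has absolute value at most
$$\frac{(T/\ell)^r}{j!\,(r-j)!}. \tag{3.1}$$
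These bounds sum to at most $2(T/\ell)^r$, which settles (2.1).

For evaluation at a time within the sweep, the weights are at most $(p+1)^p$ in absolute value. Hence (2.2) has the stated noise level, and
$$\Psi=2(T/\ell)^q\sum_{j=0}^q\varphi(\cdot,\tau_j),\qquad \tau_j=t_0+(j+1)\ell .$$
Fix $u>u'$ and let $A(t)=(\varphi(u,t)-\varphi(u',t))/(u-u')$, so that $A(0)=1$. For additive drift, $A\equiv1$. If $\tau\ge4T$, then $A\ge1-\sum_{i\ge1}4^{-i}=2/3$ on $[0,T]$. Both cases follow.

In the monotone case, $A>0$ on $\mathbb N$. If $\deg A\le q$, put $\tilde A=A$. Otherwise $A$ has odd degree $q+1$ and positive leading coefficient. It then has a root $-r<0$, and we put $\tilde A=A/(1+t/r)$. In both cases $\deg\tilde A\le q$, $\tilde A(0)=1$ and $0<\tilde A(\tau_j)\le A(\tau_j)$. Interpolating $\tilde A$ and using (3.1) gives $1\le(T/\ell)^q\sum_jA(\tau_j)$. ∎

### 3.2. Equivalence with Batched Search

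In the rest of this section $\sigma>0$. A *problem* is a family of Borel functions on a Borel set $X\subseteq\mathbb R^n$, with a Borel set of acceptable answers for each function. Let $Q_p\ge1$ be the least budget with which a randomized algorithm succeeds with probability at least $2/3$ for every function and every coupled channel.

A *batched method* works without drift and follows a fixed schedule $(\ell_r,W_r)_{r\le R}$, with $\ell_r\in\mathbb N$ and $W_r>0$. In round $r$ it chooses $\ell_r$ points, using earlier rounds only. It sees $f$ at each point with an independent Gaussian error of variance $\sigma^2\ell_r/W_r$. We call $W_r/\ell_r$ the *precision* of each observation, so the round is worth $W_r$ ordinary evaluations. The cost of the schedule is

$$\sum_r\ell_r+\Big(\sum_rW_r^{1/(2p+1)}\Big)^{2p+1}. \tag{3.2}$$

Let $B_p$ be the infimum of (3.2) over batched methods that succeed with probability at least $2/3$ for every function.

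**Theorem 3.2.** *For every problem,*
$$Q_p/C\;\le\;B_p\;\le\;C\,Q_p\log^{2p+1}(2Q_p).$$

*Proof.* Take a batched method of cost $B$, and let $T=4(2p+2)^{2p+1}B$. To perform round $r$, let $\ell$ be the least multiple of $\ell_r$ with $\ell^{2p+1}\ge4W_rT^{2p}$. Sweep a list containing $\ell/\ell_r$ copies of each point. The total time is at most
$$(p+1)\Big(B+(4BT^{2p})^{1/(2p+1)}\Big)\le T .$$
By Lemma 3.1, the average of the readings (2.1) for one point has variance at most $4\sigma^2(T/\ell)^{2p}\ell_r/\ell\le\sigma^2\ell_r/W_r$. Adding independent noise matches the required variance exactly. This proves the first inequality.

For the second, take an algorithm that succeeds under drift with budget $T$. We simulate it in three steps.

*Step 1: a random channel.* Consider the oracle that draws $(b_1(x),\dots,b_p(x))\sim\mathcal N(0,\sigma^2(2T)^{2p}I)$ independently at each new point $x$. The algorithm succeeds against it with probability at least $2/3$. Indeed, drawing one vector for each cube of a dyadic grid gives a Borel channel. The two runs can be coupled until two distinct queries fall in one cube, and the probability of that event tends to zero with the mesh.

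Suppose $x$ is queried at times $t_1<\dots<t_r$. Let $V=(t_i^{\,j})_{i\le r,\,1\le j\le p}$ and write
$$\Sigma=I+(2T)^{2p}VV^\top=UU^\top,\qquad \gamma=U^{-1}\mathbf 1,$$
where $U$ is the lower triangular Cholesky factor. Appending a time leaves the earlier rows of $U$ and entries of $\gamma$ unchanged. The replies at $x$ can therefore be generated successively as the entries of $U\eta$, where each $\eta_i\sim\mathcal N(\gamma_if(x),\sigma^2)$ is drawn afresh.

The ridge regression identity gives
$$I_r:=\sum_{i\le r}\gamma_i^2=\mathbf 1^\top\Sigma^{-1}\mathbf 1=\min_{\beta\in\mathbb R^p}\Big\{\|\mathbf 1+V\beta\|^2+(2T)^{-2p}\|\beta\|^2\Big\}.$$
Choose $\beta$ so that $1+\sum_j\beta_jt^j=(1-t/t_r)^p$. Then $\|\beta\|^2\le4^p$ and the $r$th residual vanishes. Hence
$$I_r\le\sum_{i<r}\Big(1-\frac{t_i}{t_r}\Big)^{2p}+T^{-2p}\le\sum_{i\le r}\Big(\frac{t_r-t_i+1}{t_r}\Big)^{2p}. \tag{3.3}$$
Thus a query contributes substantial information only once its age is comparable with the current time.

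*Step 2: the schedule.* Let $\ell_t$ be the largest power of two dividing $t$. After the algorithm has chosen its $t$th query, the batched method performs round $t$. It observes each of the last $\ell_t$ queries with precision $(2\ell_t/t)^{2p}$.

Fix $s\le t$, and let $\lambda$ be the largest power of two not exceeding $t-s+1$. The first multiple $t'\ge s$ of $\lambda$ satisfies $t'\le s+\lambda-1\le t$. Round $t'$ thus contains query $s$, with precision at least $(2\lambda/t)^{2p}\ge((t-s+1)/t)^{2p}$. By (3.3), when the $r$th reply at $x$ is due, the total precision acquired at $x$ is at least $I_r$.

For each power of two $\lambda\le T$, the rounds with $\ell_t=\lambda$ contribute at most $T$ to $\sum_t\ell_t$. Their contribution to $\sum_tW_t^{1/(2p+1)}$ is at most
$$\sum_{i\le T/\lambda}2\lambda\,(i\lambda)^{-2p/(2p+1)}\le2(2p+1)\,T^{1/(2p+1)} .$$
Therefore
$$\sum_t\ell_t\le T\log_2(2T),\qquad\sum_tW_t^{1/(2p+1)}\le CT^{1/(2p+1)}\log(2T). \tag{3.4}$$

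*Step 3: generating the replies.* Associate with each queried point the process $Z_x(w)=wf(x)+\sigma\mathcal B_x(w)$, where the $\mathcal B_x$ are independent Brownian motions. An observation of precision $w$, multiplied by $w$, is distributed as an increment of $Z_x$ over an interval of length $w$. The path inside that interval is a Brownian bridge, whose conditional law does not involve $f$. So the batched method can construct $Z_x$ up to the total precision acquired at $x$, and in particular up to $I_r$.

It sets $\eta_r=(Z_x(I_r)-Z_x(I_{r-1}))/\gamma_r$, or draws pure noise if $\gamma_r=0$. All choices depend only on increments already used, so $\eta_r$ has the conditional law required in Step 1. The simulation is exact, and (3.4) bounds its cost. ∎

### 3.3. Drift and Parallel Depth

**Corollary 3.3.** *Suppose every function of the problem satisfies $|f|\le\bar f$, and let $T=Q_p$. Then the problem can be solved with probability greater than $1/2$ from exact values of $f$, using at most $CT^3$ queries per round and at most*
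$$1+C\,(T\bar f^2/\sigma^2)^{1/(2p+1)}\log(2T)$$
*rounds.*

*Proof.* Merge consecutive rounds of the schedule in Step 2 greedily, so that each group is a single round or has total weight at most $\sigma^2/\bar f^2$. Any two adjacent groups together exceed this weight. The number of groups is thus at most $1+2\sum_t\min\{1,W_t\bar f^2/\sigma^2\}$. Since $\min\{1,a\}\le a^{1/(2p+1)}$, (3.4) gives the stated count.

It remains to simulate a group in one round of exact queries. For a single round, add noise to the exact values. For any other group, let $\Theta_0=20T$ and generate $\lceil2\Theta_0\log\Theta_0\rceil$ independent continuations through the group as if $f$ were zero. Query all their points at once. This reveals, for each continuation, its likelihood ratio $\mathcal L$ under $f$ against $0$. The weight bound gives $\mathbb E_0\mathcal L^2\le e$.

Accept each continuation with probability $\min\{1,\mathcal L/\Theta_0\}$ and keep the first one accepted. Its law is within total variation $\mathbb E_0(\mathcal L-\Theta_0)_+\le e/(4\Theta_0)$ of the correct law. None is accepted with probability at most $1/\Theta_0$. Over at most $T$ groups, the total error is at most $1/10$. ∎

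**Remark 3.4 (Convex objectives).** Consider $\varepsilon$-minimization of 1-Lipschitz convex functions with $|f|\le1$ on the unit ball, with $\sigma=1$ and $n=\lceil\varepsilon^{-5}\rceil$. By [4, Theorem 1], a method with $\mathrm{poly}(n)$ exact queries per round needs $\Omega(\varepsilon^{-2})$ rounds as $\varepsilon\to0$. Conversely, projected gradient descent with the estimator of [9] uses $O(\varepsilon^{-2})$ rounds of $O(n^2\varepsilon^{-2})$ evaluations. Corollary 3.3 and Theorem 3.2 give
$$\frac{\varepsilon^{-4p-2}}{C\log^{2p+1}(1/\varepsilon)}\le Q_p\le C\varepsilon^{-4p-14}.$$
So the exponent grows with slope $4$ in the degree of the drift for convex problems too.

## 4. Convergence and Complexity Analysis

We now determine the exact complexity of finding a stationary point. Theorem 3.2 does not give the lower bound, because it uses irregular coupled channels and loses logarithms. We construct a hard instance with a smooth level channel instead.

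### 4.1. Standing Assumptions

The gradient of $f$ is $L$-Lipschitz on $\mathbb R^n$, $n\ge2$, and $f(0)-\inf f\le\Delta$. For a class of channels, $Q$ denotes the least budget with which a randomized algorithm returns $\hat x$ with $\|\nabla f(\hat x)\|\le\varepsilon$ with probability at least $2/3$, for every such $f$ and every channel in the class.

### 4.2. Reliability of the Comparison Step

**Lemma 4.1.** *There is an absolute constant $\kappa>0$ with the following property. Let $g=\nabla f(x)$ satisfy $\|g\|\ge\varepsilon_0$, and let $\delta=\kappa\varepsilon_0/L$. Suppose the readings are as in Lemma 3.1, with standard deviations at most $\bar\sigma$. If $\ell\ge C(n+n^2\bar\sigma^2L^2/\varepsilon_0^4)$, then $\mathbb E\langle\hat e,g\rangle\ge\|g\|/2$.*

*Proof.* Let $e=g/\|g\|$. Fix one pair in (2.3), with directions $u,u'$. The conditional mean of its sign is
$$W(u,u')=\omega\big(\Psi(f(x+\delta u))-\Psi(f(x+\delta u'))\big),$$
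where $\omega$ is odd and nondecreasing, and $\omega(r)\ge\frac12\min\{1,r/\bar\sigma\}$ for $r>0$. Let $\mu=\mathbb E[W(u,u')u]$. For a unit vector $a$, the reflection $u^a=u-2\langle u,a\rangle a$ gives
$$\langle\mu,a\rangle=\mathbb E\big[\langle u,a\rangle_+\big(W(u,u')-W(u^a,u')\big)\big]. \tag{4.1}$$

The integrand is nonnegative if $\langle\nabla f,a\rangle\ge0$ on the ball $B(x,\delta)$. For $\kappa\le1/9$, this holds for $a=e$. It also holds for $a$ proportional to $e-8e'$, where $e'$ is any unit vector orthogonal to $e$. Hence the component of $\mu$ orthogonal to $e$ has norm at most $\langle\mu,e\rangle/8$.

Next let $\beta=\delta\|g\|/\sqrt n$. The remainder $R(u)=f(x+\delta u)-f(x)-\delta\langle g,u\rangle$ is $L\delta^2$-Lipschitz on the sphere. The Poincaré inequality gives $\operatorname{Var}R\le L^2\delta^4/(n-1)$, so $\mathbb P(|R-\mathbb ER|>\beta/8)\le128\kappa^2$. The event
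$$\langle u,e\rangle\ge n^{-1/2},\qquad|\langle u',e\rangle|\le\tfrac12n^{-1/2}$$
has probability at least an absolute $\kappa'>0$, since that probability is positive for each $n\ge2$ and has a positive limit.

Choose $\kappa$ with $384\kappa^2\le\kappa'/2$. With probability at least $\kappa'/2$, the event occurs and $R$ is within $\beta/8$ of its mean at each of $u,u^e,u'$. In that case
$$f(x+\delta u)-\beta/4\ge f(x+\delta u')\ge f(x+\delta u^e).$$
By (4.1),
$$\langle\mu,e\rangle\ge\frac{\kappa'}{4\sqrt n}\min\Big\{1,\frac{\beta}{4\bar\sigma}\Big\}.$$

Both bounds on $\mu$ pass to $\mathbb E\hat g$ by averaging over the pairs. Let $\lambda=\langle\mathbb E\hat g,e\rangle$. The pairs are independent, so $\mathbb E\|\hat g-\mathbb E\hat g\|\le\sqrt{2/\ell}\le\lambda/8$. Therefore $\mathbb E\|\hat e-e\|\le2\,\mathbb E\|\hat g-\lambda e\|/\lambda\le1/2$. ∎

### 4.3. A Function with One Hidden Exit

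The hard objective will be a binary counter whose digits can be advanced only by finding hidden directions. Chains of hidden directions are standard [6, 13], and hiding each direction in a cone follows [4]. The multiscale arrangement is in the spirit of Whitney's example [17]. We also need the signal about each direction to be confined to its own band of objective values, so that a level channel can suppress it.

Let $\nu$ be the Huber function: $\nu(z)=\frac12\|z\|^2$ for $\|z\|\le1$, and $\nu(z)=\|z\|-\frac12$ otherwise. Fix a smooth function $S$ with $S=0$ on $(-\infty,\frac13]$, $S=1$ on $[\frac23,\infty)$ and $0\le S'\le4$. For a unit vector $v$ and $\Lambda\ge100$, define
$$\zeta(z)=4\nu(\Lambda v)-4\nu(z-\Lambda v)-2\|z\|,\qquad G=\nu(\zeta_+),$$
$$\psi=\nu-G,\qquad s=S(-\psi/\Lambda),\qquad z^*=(\Lambda-\tfrac34)v .$$
The *cone* of $v$ is $\{z:\langle v,z\rangle>\|z\|/2\}$.

**Lemma 4.2.**

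1. *$0\le G\le2\Lambda$, and $G=s=0$ outside the cone.*
2. *$G$ and $\psi$ are $7$-Lipschitz and have $45$-Lipschitz gradients. Also $\psi(0)=0$, $\psi(z^*)=\frac78-\Lambda$, and $\nabla\psi$ vanishes at both points.*
3. *$\|\nabla\psi(z)\|\ge\frac12\min\{1,\|z\|,\|z-z^*\|\}$.*
4. *If $\|z\|\le1$ and $\beta>0$, then $\|\nabla\psi(z)-\beta v\|\ge\beta/7$.*
5. *$s=0$ on $B(0,2)$ and $s=1$ on $B(z^*,2)$. Moreover $\|\nabla s\|\le28/\Lambda$, and $\nabla s$ is $O(\Lambda^{-2})$-Lipschitz.*

*Proof.* Write $y=\langle v,z\rangle$, $z_\perp=z-yv$, $r_0=\|z\|$, $r_1=\|z-\Lambda v\|$ and $\theta=\min\{1,\zeta_+\}$. For $z\ne0$,
$$\nabla\psi=\nabla\nu(z)+\theta\big(2z/r_0+4\nabla\nu(z-\Lambda v)\big). \tag{4.2}$$

(1) Convexity of $\nu$ gives $\zeta\le4y-2r_0\le2r_0$. Also $\zeta\le4\Lambda-2r_0$, so $\zeta\le2\Lambda$. Outside the cone we have $\zeta\le0$, whence $G=0$ and $\psi\ge0$.

(2) The function $\zeta$ is $6$-Lipschitz. Since $\theta\le2r_0$, the gradient $\nabla G=\theta\nabla\zeta$ extends continuously by zero to the origin. Elsewhere it is locally Lipschitz, with derivative of norm at most $36+\theta(4+2/r_0)\le44$. The remaining claims follow by substitution.

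(3) On the ball $r_1\le1$ we have $\zeta\ge2\Lambda-6$, so $\psi=3r_0+2r_1^2+\text{const}$. This function is $4$-strongly convex with minimizer $z^*$, which gives the claim there.

Now let $r_1>1$, $z\ne0$ and $\mu=\min\{1,r_0\}$. Then $\zeta=4(\Lambda-r_1)-2r_0$ and
$$\nabla\psi=(\mu+2\theta)e_0+4\theta e_1,\qquad e_0=z/r_0,\quad e_1=(z-\Lambda v)/r_1 .$$
If $\theta\ge\frac34\mu$, the norm is at least $2\theta-\mu\ge\mu/2$. Otherwise $\zeta<\frac34r_0$, so $\Lambda<r_1+\frac{11}{16}r_0$. The law of cosines gives $\langle e_0,e_1\rangle\ge-\frac{11}{16}$, and the norm is at least $\mu\sqrt{1-(11/16)^2}\ge\mu/2$.

(4) The case $z=0$ is clear. Otherwise (4.2) gives $\langle\nabla\psi,v\rangle\le y-\theta$ and $\|(\nabla\psi)_\perp\|\ge\|z_\perp\|$. If $y\ge0$, then $\zeta\ge2y-6\|z_\perp\|$, so $\theta\ge y-6\|z_\perp\|$. For either sign of $y$ we obtain $\langle\nabla\psi,v\rangle\le6\|(\nabla\psi)_\perp\|$. With $r=\nabla\psi-\beta v$, it follows that $\beta=\langle\nabla\psi,v\rangle-\langle r,v\rangle\le7\|r\|$.

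(5) All but the last claim follow from (2). Where $\Lambda/3\le-\psi\le2\Lambda/3$, we have $\zeta\ge\Lambda/3$. We also have $r_0,r_1\ge\Lambda/25$ there, by (2) and $\psi(\Lambda v)=2-\Lambda$. Hence $\psi=3r_0+4r_1-4\Lambda$ near such points, and its Hessian is $O(1/\Lambda)$. The chain rule completes the proof. ∎

### 4.4. The Counter

Split $x=(z_1,\dots,z_m)$ into blocks. Blocks $2,\dots,m$ have dimension $\lfloor n/(2m)\rfloor$, and block $1$ has the remaining dimension $d\ge n/2$.

A *state* is a binary string $c=c_m\cdots c_1$, read as an integer in $[0,2^m-1]$. A *node of level $i$*, for $1\le i\le m$, is a binary string $\alpha$ of length $m-i$. We give node $\alpha$ the number with binary expansion $\alpha01\cdots1$ of length $m$. This numbers the nodes by $0,\dots,2^m-2$, and the level $i(c)$ of node $c$ is the position of the lowest zero bit of $c$.

Each node $\alpha$ of level $i$ carries a nonzero vector $w_\alpha$ in block $i$. Apply Section 4.3 in that block with $v=w_\alpha/\|w_\alpha\|$ and $\Lambda_i=100(3/2)^i$. This defines $G_\alpha,\psi_\alpha,s_\alpha,z^*_\alpha$ and a cone. We say that $x$ is in the cone of $\alpha$ if $z_i$ is.

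Let $E_0=0$ and $E_i=2E_{i-1}+2\Lambda_i$, so that $E_i\le600\cdot2^i$. Set $H_\alpha=0$ for strings of length $m$. For a node of level $i$, define a function of $z_1,\dots,z_i$ by
$$H_\alpha=(1-s_\alpha(z_i))\,H_{\alpha0}+s_\alpha(z_i)\,(H_{\alpha1}+E_{i-1})+G_\alpha(z_i).$$
For a state $c$, let $o_c$ be the point whose $i$th block is $c_i\,z^*_{c_m\cdots c_{i+1}}$. Distinct points $o_c$ are more than $99$ apart. With $\chi=1-S$, define
$$h(x)=\sum_{i=1}^m\nu(z_i)-H_\emptyset(x),\qquad f_0(x)=h(x)-\frac1{100}\sum_{c=0}^{2^m-2}\chi(\|x-o_c\|)\,\langle w_c,z_{i(c)}\rangle .$$
We call the terms of the last sum *tilts*. Their supports are disjoint.

Let $f^c$ be obtained from $f_0$ by setting $G_\alpha=s_\alpha=0$ for all nodes numbered $c$ or higher and deleting their tilts. Both $f^c$ and $o_c$ depend only on $w_0,\dots,w_{c-1}$.

**Lemma 4.3.** *Suppose $\frac12\le\|w_c\|\le2$ for all $c$. There is an absolute constant $C_0$ such that the following hold.*

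1. *$\nabla f_0$ is $C_0$-Lipschitz, and $f_0(0)-\inf f_0\le C_02^m$.*
2. *If $x$ is outside the cone of node $2^m-2$, then $\|\nabla f_0(x)\|\ge1/1400$.*
3. *The numbers $h_c=h(o_c)$ do not depend on the vectors $w$, and $h_{c+1}\le h_c-99$. On $B(o_c,\frac23)$, both $h$ and $f_0$ are within $11$ of $h_c$.*
4. *If $x$ is outside the cones of all nodes numbered $c$ or higher, then*
$$f_0(x)=f^c(x)-\tfrac1{100}\chi(\|x-o_c\|)\langle w_c,z_{i(c)}\rangle .$$
*If in addition $\chi(\|x-o_c\|)\ne0$, then $f^c(x)=h(x)$.*

*Proof.* (1) By induction, $0\le H_\alpha\le E_i$ at level $i$. Together with $f_0(0)=0$, this bounds the gap. Write
$$H_\alpha=H_{\alpha0}+s_\alpha D_\alpha+G_\alpha,\qquad D_\alpha=H_{\alpha1}+E_{i-1}-H_{\alpha0}\in[0,2E_{i-1}].$$
Let $g_i$ and $\lambda_i$ be the largest gradient norm and gradient Lipschitz constant of an $H_\alpha$ at level $i$. By Lemma 4.2, $g_i\le g_{i-1}+56E_{i-1}/\Lambda_i+7$, so $g_i=O((4/3)^i)$.

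Split the Hessian of $H_\alpha$, which exists almost everywhere, according to $(z_1,\dots,z_{i-1})$ and $z_i$. The first diagonal block is a convex combination of Hessians of level $i-1$. The second has norm at most $45+O(E_{i-1}/\Lambda_i^2)=O(1)$. The off-diagonal block has norm at most $56g_{i-1}/\Lambda_i=O((8/9)^i)$. Therefore
$$\lambda_i\le\max\{\lambda_{i-1},O(1)\}+O((8/9)^i),$$
and $\lambda_i$ is bounded. The tilts add $O(1)$.

(2) For a node of level $i$,
$$\nabla_{z_i}\big(\nu(z_i)-H_\alpha\big)=\big(1+D_\alpha S'(-\psi_\alpha/\Lambda_i)/\Lambda_i\big)\nabla\psi_\alpha,$$
and the scalar factor is at least $1$. Suppose $\|\nabla h(x)\|<\frac12$. By Lemma 4.2(3), $z_m$ is within $2\|\nabla_{z_m}h(x)\|<1$ of $c_mz^*_\emptyset$ for some bit $c_m$. By Lemma 4.2(5), $s_\emptyset=c_m$ near $z_m$. The same argument therefore applies to the child $c_m$ and block $m-1$.

Descending through the levels produces a state $c$ with $\|x-o_c\|\le2\|\nabla h(x)\|$. Likewise, on the unit ball about any $o_c$,
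$$h(x)=\sum_{i=1}^m\big(\psi_{c_m\cdots c_{i+1}}(z_i)-c_iE_{i-1}\big). \tag{4.3}$$

If $x$ is at distance at least $\frac13$ from every $o_c$, then $\|\nabla h(x)\|\ge\frac16$. The tilts have gradient norm at most $0.08$, so $\|\nabla f_0(x)\|\ge\frac1{12}$. If $\|x-o_c\|<\frac13$ and $c\le2^m-2$, then block $i(c)$ of $\nabla f_0$ equals $\nabla\psi_c-w_c/100$. By Lemma 4.2(4), its norm is at least $1/1400$.

Finally, for $c\ge1$, block $i(c-1)$ of $o_c$ equals $z^*_{c-1}$. Hence
$$B(o_c,1)\text{ lies in the cone of node }c-1. \tag{4.4}$$
This excludes the remaining state $c=2^m-1$.

(3) By (4.3), $h_c=-\sum_ic_i(E_{i-1}+\Lambda_i-\frac78)$. Passing from $c$ to $c+1$ sets bit $i=i(c)$ and clears the lower bits. Since $E_{i-1}=\sum_{j<i}(E_{j-1}+2\Lambda_j)$, we get $h_c-h_{c+1}\ge\Lambda_i-\frac78\ge99$. On $B(o_c,\frac23)$, (4.3) and Lemma 4.2(2) give $|h-h_c|\le\frac{45}2\cdot\frac49=10$. The tilt is less than $1$ in absolute value.

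(4) The deleted functions $G_\alpha$ and $s_\alpha$ vanish at $x$ by Lemma 4.2(1). The tilts numbered above $c$ vanish at $x$ by (4.4). The last assertion follows from disjointness of the supports. ∎

### 4.5. The Cost of Finding One Exit

The next lemma uses the method of mixtures for self-normalized martingales [1, 7].

**Lemma 4.4.** *Let $w\sim\mathcal N(0,I_d/d)$. For $t=1,\dots,r$, observe $a_t\langle w,y_t\rangle+\sigma_0\xi_t$, where the $a_t$ are fixed and the vectors $y_t$, with $\|y_t\|\le1$, are chosen adaptively. Suppose that*
$$\sum_{t\le r}\min\Big\{\frac1d,\frac{a_t^2}{d^2\sigma_0^2}\Big\}\le\frac1{256}, \tag{4.5}$$
*where each minimum is read as $1/d$ if $\sigma_0=0$. Then any vector computed from the observations lies in the cone of $w/\|w\|$ with probability at most $3e^{-d/512}$. The case $r=0$ is allowed.*

*Proof.* The posterior law of $w$ is $\mathcal N(\hat w_t,\Sigma_t)$, where
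$$\hat w_t=\hat w_{t-1}+\eta_tk_t,\qquad\Sigma_t=\Sigma_{t-1}-k_tk_t^\top,\qquad k_t=\frac{a_t\Sigma_{t-1}y_t}{(\sigma_0^2+a_t^2y_t^\top\Sigma_{t-1}y_t)^{1/2}} .$$
Here $\eta_t$ is standard Gaussian given the past, and $k_t=0$ if the denominator vanishes. The matrix $A=\sum_tk_tk_t^\top$ satisfies $A\preceq I/d$. Each $\|k_t\|^2$ is at most the corresponding term of (4.5), so $\operatorname{tr}A\le1/256$.

For every fixed $\lambda$, the variable $\exp(\langle\lambda,\hat w_r\rangle-\frac12\lambda^\top A\lambda)$ has mean $1$. Averaging over $\lambda\sim\mathcal N(0,dI)$ gives
$$1=\mathbb E\Big[\det(I+dA)^{-1/2}e^{\frac12\hat w_r^\top(I/d+A)^{-1}\hat w_r}\Big]\ge e^{-d/512}\,\mathbb E\,e^{d\|\hat w_r\|^2/4}.$$
Hence $\mathbb P(\|\hat w_r\|>\frac18)\le e^{-d/512}$. For a unit vector $z$ computed from the data, $\mathbb P(\langle w-\hat w_r,z\rangle>\frac18)\le e^{-d/128}$. The chi-square tail bound gives $\mathbb P(\|w\|<\frac12)\le e^{-d/4}$. Outside these three events, $\langle w,z\rangle\le\frac14\le\|w\|/2$. ∎

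### 4.6. Minimax Oracle Complexity

**Theorem 4.5 (The price of drift).** *For each $p\ge1$ there is a constant $C$ such that the following holds whenever $\sigma\ge0$, $K\ge C$ and $n\ge C\log K\,\log N$.*

1. *For each of the four classes, with its effective degree $q$,*
$$Q\asymp nK+MK^{2q+1}. \tag{4.6}$$
2. *Restrict the level or the monotone class to channels with drift time $\tau$. If $\tau\ge CN$, then $Q\asymp N$. If $\tau\le N/C$, then (4.6) holds unchanged.*

*Algorithm 2.1 attains the upper bound in (4.6) for all $n\ge2$ and $K\ge1$. The lower bounds hold for one smooth deterministic channel that is known to the algorithm.*

*Proof. Upper bounds.* In Algorithm 2.1 we have $T/\ell=(p+1)k$. Lemma 3.1 gives $\bar\sigma\le C\sigma k^q$, so the chosen $\ell$ satisfies the hypothesis of Lemma 4.1. Let $g_j=\nabla f(x_j)$. Whether or not $\|g_j\|\ge\varepsilon_0$, conditionally on the past,
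$$\mathbb E\langle\hat e,g_j\rangle\ge\tfrac12\|g_j\|-\tfrac32\varepsilon_0 .$$
By smoothness,
$$\mathbb Ef(x_{j+1})\le\mathbb Ef(x_j)-\frac{\varepsilon_0}{2L}\,\mathbb E\|g_j\|+\frac{2\varepsilon_0^2}L .$$
Summing over $j$ gives $\mathbb E\|\nabla f(\hat x)\|\le2L\Delta/(k\varepsilon_0)+4\varepsilon_0\le\varepsilon/3$. Markov's inequality yields success probability at least $2/3$, and $T=O(nK+MK^{2q+1})$.

If $\tau\ge CN$, run the algorithm with (2.2) and $q=0$. Its budget is $T=O(N)$, so $\tau\ge4T$ and the last assertion of Lemma 3.1 applies.

*Lower bounds, Step 1: scaling.* Put $\rho=2000C_0\varepsilon/L$ and $f(x)=L\rho^2f_0(x/\rho)/C_0$. Let $m$ be the largest integer with $L\rho^22^m\le\Delta$, so that $2^m\asymp K$. Under the norm condition of Lemma 4.3, $f$ satisfies the standing assumptions, and $\|\nabla f(x)\|\le\varepsilon$ forces $x/\rho$ into the cone of node $2^m-2$.

We work in the units of $f_0$; this rescaling preserves the channel classes and drift times. The noise level becomes $\sigma_0=C_0\sigma/(L\rho^2)$, and $d^2\sigma_0^2\asymp M$. The hypotheses ensure $m\ge2$ and $d\ge512$.

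*Step 2: the channel.* Let $J=2^{m-2}$ and
$$\Gamma_0=\frac{\max\{d,\,d^2\sigma_0^2\}}{512},\qquad\Gamma_1=\frac{d^2\sigma_0^2}{512\,(2q+1)^{2q+1}} .$$
Define the times
$$t_j=j\Gamma_0\quad(0\le j\le J),\qquad t_{J+j}=t_J+\Gamma_1j^{2q+1}\quad(1\le j\le J).$$
Decrease $\Gamma_0$ slightly if necessary, so that none of $t_{J+1},\dots,t_{2J}$ is an integer. *Window* $j$ is the interval $(t_{j-1},t_j]$. It is assigned to node $2j-2$, which has level $1$. Define the gains
$$a_j(t)=1\quad(j\le J),\qquad a_j(t)=(1-t/t_j)^q\quad(j>J).$$

By Lemma 4.3(3), there is a smooth nonnegative partition of unity $\pi_1,\dots,\pi_{2J}$ on $\mathbb R$ with $\pi_j=1$ on $[h_{2j-2}-11,\,h_{2j-2}+11]$. Set
$$\varphi(u,t)=\int_0^u\sum_{j=1}^{2J}\pi_j(u')\,a_j(t)\,du' .$$
This is a level channel of degree at most $q\le p$, and it does not depend on the vectors $w$. Its coefficient of $t^i$ has Lipschitz constant at most $(p/t_J)^i$, so it has drift time $t_J/p\asymp N$. If $q$ is even, it is strictly increasing in $u$ at every integer time. If $q=0$, it is the identity. It therefore belongs to the class under consideration.

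The integer times of each window, with that window's gain, satisfy (4.5). To see this, bound one term by $1/d$; the number of remaining terms is at most the length of the window. For $j\le J$, the remaining terms sum to at most $1/512$ by the choice of $\Gamma_0$. Window $J+j$ is empty if $\sigma_0=0$. Otherwise its length is at most $\Gamma_1(2q+1)j^{2q}$, and $|a_{J+j}|\le((2q+1)/j)^q$ on it. Its remaining terms again sum to at most $1/512$.

*Step 3: no algorithm runs ahead of the windows.* Draw the $w_c$ independently, each centered Gaussian with covariance $I/d_c$, where $d_c$ is the dimension of its block. Take any algorithm with budget $T\le t_{2J}$. Consider the auxiliary oracle that answers a query $x$ at a time $t$ in window $j$, with $c=2j-2$, by
$$\varphi(f^c(x),t)-\frac{a_j(t)}{100}\,\chi(\|x-o_c\|)\,\langle w_c,z_1\rangle+\sigma_0\xi_t. \tag{4.7}$$
Call such a query *premature* if it lies in the cone of a node numbered $c$ or higher. Treat the output as one more query, belonging to window $2J$.

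The replies (4.7) through window $j$ do not involve $w_{c'}$ for $c'>c$. For those nodes, Lemma 4.4 applies with $r=0$. For node $c$, condition on $w_0,\dots,w_{c-1}$, the algorithm's randomness, and the replies before window $j$. These are independent of $w_c$. The first term of (4.7) is then known. Block $1$ of $o_c$ is zero, so $\|z_1\|\le1$ whenever the second term is nonzero. Lemma 4.4 applies again, by Step 2.

Each $\|w_c\|$ lies outside $[\frac12,2]$ with probability at most $2e^{-d_c/4}$. Thus the probability of a premature query or a failure of the norm condition is at most
$$5\,(T+1)\,2^m\exp\big(-\lfloor n/(2m)\rfloor/512\big).$$
Since $T=O(N^{2p+1})$ and $2^m\asymp K\le N$, this is at most $1/10$ when $n\ge C\log K\log N$.

Suppose the norm condition holds and $x$ is not premature. By Lemma 4.3(3) and (4), either $\chi(\|x-o_c\|)=0$ and $f_0(x)=f^c(x)$, or both values lie in the interval where $\varphi(\cdot,t)$ has constant slope $a_j(t)$. In either case (4.7) equals the true reply $\varphi(f_0(x),t)+\sigma_0\xi_t$.

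Couple the true and auxiliary runs by using the same vectors, noise and internal randomness. With probability at least $9/10$, the norm condition holds, the runs coincide, and the output is outside the cone of node $2^m-2$. Hence the algorithm fails with probability at least $9/10$ on some fixed admissible objective. We conclude that
$$Q>t_{2J}=J\Gamma_0+\Gamma_1J^{2q+1}\asymp nK+MK^{2q+1}.$$
The channel used has drift time $\tau$ for every $\tau\le N/C$. The case $q=0$ gives the lower bound of order $N$ for every $\tau$. ∎

**Remark 4.6 (The noise floor).** In the range of Theorem 4.5, the noise-free order $nK$ is attainable exactly when $\sigma=O\big(\varepsilon^2/(L\sqrt n\,K^q)\big)$. For fixed $L$ and $\Delta$, this means accuracies $\varepsilon\gtrsim(\sigma\sqrt n)^{1/(2q+2)}$. Below that level, convergence remains possible at the cost (4.6). There is no conflict with the $O(\varepsilon^{-2})$ bound of [19], which assumes that the recovered gradients are accurate.

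**Remark 4.7 (An abrupt threshold).** Suppose $M\ge n$. A drift of relative size $1/(CN)$ per evaluation costs only a constant factor. A drift of relative size $C/N$ per evaluation can multiply the complexity by $K^{2q}$.

## 5. Consequences for the Benchmark Channels

We report no numerical experiments. Instead we relate the results to the channels tested in [19]. For fixed $L$, $\Delta$ and $\sigma>0$, the noise term in (4.6) is of order $n^2\varepsilon^{-(6+4q)}$, with the following exponents.

| Class | $p=1$ | $p=2$ | $p=3$ | $p=4$ | Benchmark channel with $p=1$ |
|---|---|---|---|---|---|
| additive | 6 | 6 | 6 | 6 | LinearDrift |
| monotone | 6 | 14 | 14 | 22 | MultCoupling |
| coupled | 10 | 14 | 18 | 22 | Hetero |

These are worst-case exponents for the classes, and an individual channel may be easier. The periodic and chaotic benchmark channels are not polynomial and are not covered.

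Yao and Xie also ask when a richer model is worth its additional samples. For coupled polynomial drift, (3.2) provides a criterion. A method with $k$ equal rounds and total weight $W$ has noise cost $k^{2p}W$. Suppose a curvature model multiplies $W$ by $a$ and divides $k$ by $b$. It lowers this cost exactly when $b^{2p}>a$, whereas without drift the condition is $a<1$. Drift of this kind therefore favors fewer iterations with larger sample sets. Their case for small sample sets concerns truncation bias under additive $C^2$ drift, which is absent from (1.1).

## 6. Conclusion

We have determined the minimax cost of finding a stationary point through a polynomially drifting channel, up to constants depending only on the degree (Theorem 4.5). Additive drift and affine monotone drift cost only a constant factor. Monotone drift of higher degree and spatially coupled drift multiply the noise term by a power of the number of descent steps. For coupled drift, the link with adaptivity holds for every black-box problem (Theorem 3.2 and Corollary 3.3).

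The lower bound leaves open dimensions below $C\log K\log N$, and we do not know whether the logarithm in Theorem 3.2 is necessary. Our analysis assumes Gaussian noise and a known degree. Exact exponents for convex objectives, and for objectives with Lipschitz Hessians, now reduce under coupled drift to stationary questions about the batch cost (3.2). Drift given by exponential or trigonometric sums is a natural next case, for which the Turán–Nazarov inequality [10] may take the place of (3.1).

## References

[1] Y. Abbasi-Yadkori, D. Pál, and C. Szepesvári, *Improved algorithms for linear stochastic bandits*, NeurIPS, 2011.

[2] A. Akhavan, M. Pontil, and A. B. Tsybakov, *Exploiting higher order smoothness in derivative-free optimization and continuous bandits*, NeurIPS, 2020.

[3] O. Besbes, Y. Gur, and A. Zeevi, *Non-stationary stochastic optimization*, Oper. Res., 63 (2015).

[4] S. Bubeck, Q. Jiang, Y. T. Lee, Y. Li, and A. Sidford, *Complexity of highly parallel non-smooth convex optimization*, NeurIPS, 2019; arXiv:1906.10655.

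[5] S. Bubeck and D. Mikulincer, *How to trap a gradient flow*, COLT, 2020; arXiv:2001.02968.

[6] Y. Carmon, J. C. Duchi, O. Hinder, and A. Sidford, *Lower bounds for finding stationary points I*, Math. Program., 184 (2020).

[7] V. H. de la Peña, M. J. Klass, and T. L. Lai, *Self-normalized processes: exponential inequalities, moment bounds and iterated logarithm laws*, Ann. Probab., 32 (2004).

[8] J. Duchi, F. Ruan, and C. Yun, *Minimax bounds on stochastic batched convex optimization*, COLT, 2018.

[9] A. D. Flaxman, A. T. Kalai, and H. B. McMahan, *Online convex optimization in the bandit setting: gradient descent without a gradient*, SODA, 2005.

[10] F. L. Nazarov, *Local estimates for exponential polynomials and their applications to inequalities of the uncertainty principle type*, Algebra i Analiz, 5 (1993).

[11] P. G. Hoel and A. Levine, *Optimal spacing and weighting in polynomial prediction*, Ann. Math. Statist., 35 (1964).

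[12] K. Jamieson, R. Nowak, and B. Recht, *Query complexity of derivative-free optimization*, NeurIPS, 2012.

[13] A. Nemirovski, *On parallel complexity of nonsmooth convex optimization*, J. Complexity, 10 (1994).

[14] G. Robert and G. Bianchin, *Direct search methods for online nonconvex optimization under inexact bandit feedback*, arXiv:2608.08979, 2026.

[15] A. Saha, T. Koren, and Y. Mansour, *Dueling convex optimization*, ICML, 2021.

[16] O. Shamir, *On the complexity of bandit and derivative-free stochastic convex optimization*, COLT, 2013.

[17] H. Whitney, *A function not constant on a connected set of critical points*, Duke Math. J., 1 (1935).

[18] Y. Xia and X.-T. Yuan, *On global joint lower bounds in zeroth-order nonconvex optimization*, arXiv:2610.19652, 2026.

[19] H. Yao and P. Xie, *TOBYQA: A time-augmented model-based method for derivative-free optimization under noise and temporal drift*, arXiv:2608.18124, 2026.

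[20] H. Zhou, A. Han, A. Takeda, and M. Sugiyama, *The adaptive complexity of finding a stationary point*, COLT, 2025; arXiv:2505.09045.

[21] *Finding stationary points in fixed dimension: the optimality of gradient descent and the power of randomization*, preprint, arXiv:2612.42959.
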